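# Learning Bayesian Networks When the Structural Side Information Is Wrong

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recursive algorithms RSL$_D$ and RSL$_\omega$ learn a Bayesian network (BN) in polynomial time when it is known to be diamond-free or to have clique number at most $m$. We ask how often they fail when this side information is false. For Erdős–Rényi DAGs, we determine the failure probability up to a constant factor, for every number of variables $n$, edge probability $p$, and fixed $m$. In particular, RSL$_D$ fails with probability $\Theta(p)$ for $1/n\le p\le 1/2$. It is therefore exact with high probability whenever $p\to0$, whereas the existing guarantee requires $p=o(n^{-4/5})$. A single diamond can cause $\Omega(n^2)$ false edges. However, after a small random perturbation of any DAG, the expected number of false edges is bounded independently of $n$.

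## 1 Introduction

A Bayesian network encodes the conditional independence (CI) relations among random variables in a directed acyclic graph (DAG). Recovering it takes exponentially many CI tests in the worst case. Mokhtarian et al. (2022) showed that side information removes this obstacle. Their algorithm RSL$_\omega$ assumes a bound $m$ on the clique number, and RSL$_D$ assumes that the graph has no diamond.

Both assumptions break down in fairly sparse graphs: a random DAG contains diamonds once $p\gg n^{-4/5}$. Yet in the experiments of that paper, RSL$_D$ is usually the most accurate method even when diamonds are present. The only guarantee known in this case is that no true edge is lost. We study when the algorithms remain correct without their assumptions, and obtain the following results.

- We identify exactly which removal steps cause an error. This gives the largest hereditary class on which each algorithm is correct (Theorem 1).
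- On a randomly perturbed DAG, all errors lie in an initial segment of the topological order. The length of this segment has an exponential tail, uniformly in $n$ (Theorem 2).
- Our main result determines the order of the failure probability on Erdős–Rényi DAGs at every density (Theorem 3). For small $p$, it is the order of the expected number of forbidden subgraphs among the first $1/p$ vertices, however many occur later.

| Algorithm | Known sufficient condition | Exact condition | Failure probability if $np\ge1$ |
|---|---|---|---|
| RSL$_D$ | $p=o(n^{-4/5})$ | $p=o(1)$ | $\Theta(p)$ |
| RSL$_\omega$, $m=3$ | $p=o(n^{-2/3})$ | $p=o(1)$ | $\Theta(p^4)$ |
| RSL$_\omega$, fixed $m\ge2$ | $p=o(n^{-2/m})$ | $p=o(1)$ | $\Theta(p^{m(m+1)/2-2})$ |

*Table 1: Exact recovery with high probability, for $p\le1/2$. The second column is from Lemma 5 of Mokhtarian et al. (2022).*

**Related work:** Learning by eliminating removable variables originates with Mokhtarian et al. (2021). The later unified account of Mokhtarian et al. (2024) retains the condition $p=o(n^{-4/5})$. Squires et al. (2020) propose a related elimination heuristic, which they evaluate empirically on random DAGs and show to be exact on one explicit dense family.

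Other algorithms are polynomial under other conditions. Chickering and Meek (2015) bound the size of cliques among the common children of non-neighbors, which covers the classes in our Theorem 1. Franquesa Monés et al. (2026) use $n^{O(s)}$ tests, where $s$ is the size of the largest undirected clique in the essential graph. Our contribution concerns the error made under a false assumption, rather than polynomial learnability itself.

The random model goes back to Barak and Erdős (1984). For constant $p$, Katz et al. (2019) show that its essential graph has boundedly many undirected edges in expectation. Theorem 2 is similar in spirit, and its first case uses the same kind of estimate. Our perturbed model follows the idea of smoothed analysis (Spielman and Teng 2004). Our sharpest bound uses the classical switching method of random graph theory.

## 2 Preliminaries

Throughout, the DAG $\mathcal G$ on $\mathbf V$ is a *perfect map* of the distribution: its d-separations are exactly the CI relations. CI tests are answered without error.

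We write $Pa(X)$, $Ch(X)$ and $N(X)$ for the parents, children and neighbors of $X$, and $Fa(X)=Pa(X)\cup\{X\}$ for its family. A *co-parent* of $X$ is a non-neighbor that shares a child with it. The Markov boundary $Mb(X)$ consists of the neighbors and co-parents. A *sink* has no children. A set is *ancestral* if it contains the parents of its members.

**Algorithm RSL$_m$** ($m\ge2$). The algorithm keeps a set $\mathbf U$ of remaining vertices, called the *state*, and stored boundaries $M(X)$. Initially $\mathbf U=\mathbf V$ and $M(X)=Mb(X)$. The *key* of $X$ is $(|M(X)|,\lambda(X))$, ordered lexicographically, where $\lambda$ is the order in which the variables are listed. The following steps repeat until $\mathbf U$ is empty.

1. **FindRemovable.** A vertex $X$ *passes* if, for every $\mathbf S\subseteq M(X)$ with $|\mathbf S|\le m-2$, any two vertices of $(M(X)\cup\{X\})\setminus\mathbf S$ are dependent given the rest of that set. Select the passing vertex $X$ of smallest key. If none passes, select the vertex of smallest key.
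2. **FindNeighbors.** Join $X$ to each $Y\in M(X)$, unless $X\perp Y\mid M(X)\setminus(\mathbf S\cup\{Y\})$ for some $\mathbf S\subseteq M(X)\setminus\{Y\}$ of size $m-1$.
3. **UpdateMb.** Delete $X$ from $\mathbf U$ and from all stored boundaries. If $X$ was joined to all of $M(X)$, examine each pair $Y,Z\in M(X)$. Delete them from each other's boundaries if $Y\perp Z\mid M(Y)\setminus\{Z\}$.

This is RSL$_\omega$ with input $m$, together with the fallback that its authors propose for RSL$_D$. RSL$_D$ is RSL$_2$ without the tests between $X$ and $M(X)$ in step 1. Those tests always report dependence while the boundaries are exact, and all our statements for $m=2$ hold for both versions.

A vertex is *removable* if deleting it preserves the d-separations among the others. We use three known facts.

- **(F1)** (Mokhtarian et al. 2021) $X$ is removable if and only if every child $W$ satisfies two conditions: $N(X)\subseteq N(W)\cup\{W\}$, and $Pa(Y)\subseteq Pa(W)$ for all $Y\in Ch(X)\cap Pa(W)$.
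- **(F2)** (Mokhtarian et al. 2022, Propositions 1 and 2) Call a state *exact* if $\mathcal G[\mathbf U]$ is a perfect map of the marginal on $\mathbf U$ and the stored boundaries are its Markov boundaries. If the state is exact, $X$ is removable, and its neighbors are found correctly, then the next state is exact.
- **(F3)** Two vertices in each other's stored boundaries end up joined, unless a test in step 2 or 3 separates them. This is immediate from the algorithm, and it implies that no true edge is lost.

**Problem description:** We say that RSL$_m$ *fails* if its output contains a false edge. We study the probability and extent of failure when $\mathcal G$ need not satisfy the side information.

## 3 Running RSL on an arbitrary BN

Fix a topological order and work in $\mathcal G[\mathbf U]$. Let $W_1,\dots,W_k$ be the children of $X$, from last to first. Put $W_{k+1}=X$ and
$$\mathbf K(X)=Mb(X)\cup\{X\}=\bigcup_{i\le k+1}Fa(W_i).$$

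**Lemma 1.** *In an exact state, $X$ passes if and only if*
$$Fa(W_i)=\mathbf K(X)\setminus\{W_1,\dots,W_{i-1}\}\quad\text{for all } i\le\min\{m-1,k+1\}.\tag{1}$$

The case $m=2$ and, in essence, the "only if" direction are in the appendix of Mokhtarian et al. (2022). Every sink satisfies (1). Proofs are deferred to the Appendix.

**Definition 1 (unsafe).** A vertex $X$ satisfying (1) is *unsafe* if there are a child $C=W_i$ with $i\ge m$ and a vertex $Z\notin\{X,C\}$ such that either (i) $Z$ is adjacent to $X$ but not to $C$, or (ii) $Z$ is a parent of $C$ but is not adjacent to $X$. Otherwise it is *safe*.

**Definition 2 ($m$-diamond).** An *$m$-diamond* consists of an induced three-vertex path, oriented arbitrarily, and a clique of $m-1$ common children of these three vertices.

The 2-diamonds are the diamonds excluded by RSL$_D$.

**Lemma 2.** *Suppose $X$ is selected in an exact state. If $X$ is safe, its neighbors are found correctly and the next state is exact. If $X$ is unsafe, the algorithm fails, and $\{X,C,Z,W_1,\dots,W_{m-1}\}$ induces an $m$-diamond.*

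Define the *ideal run* graphically. It repeatedly deletes the vertex of smallest key among those satisfying (1) in $\mathcal G[\mathbf U]$, with keys computed in $\mathcal G[\mathbf U]$. From now on, "passes" means "satisfies (1)" when we discuss this run.

By Lemmas 1 and 2, the algorithm follows the ideal run up to and including the first unsafe step. Hence **it fails if and only if the ideal run takes an unsafe step**. Otherwise it finds the skeleton and a separating set for each pair of non-neighbors, and thus the Markov equivalence class.

**Theorem 1.** *RSL$_m$ is correct on every induced subgraph of $\mathcal G$, for every $\lambda$, if and only if $\mathcal G$ has no induced $m$-diamond.*

An $m$-diamond contains a clique of size $m+1$, so this covers both original correctness theorems. Outside this class, few diamonds need not mean few errors.

**Proposition 1.** *For every odd $n\ge7$, there is a DAG with exactly one diamond on which RSL$_D$, with uniformly random $\lambda$, outputs at least $(n-5)^2/80$ false edges in expectation.*

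## 4 Learning perturbed BNs

From here on, $\mathbf V=\{1,\dots,n\}$ is numbered in a topological order unknown to the algorithm. We write $[t]$ for the set of vertices at most $t$, and $\mathcal G_t$ for the subgraph they induce.

**Definition 3 (depth).** The *depth* $\rho$ is the largest value of $\max\mathbf U$ over ancestral sets $\mathbf U$ such that $\mathcal G[\mathbf U]$ has an edge $x\to w$ with $\mathbf K(x)=Fa(w)$. It is $0$ if there is no such set.

**Theorem 2.** *For every $m$ and $\lambda$, RSL$_m$ removes only sinks until the state is contained in $[\rho]$. In particular, both endpoints of every false edge lie in $[\rho]$.*

*Suppose the edges $i\to j$, $i<j$, are present independently, with probabilities in $[\alpha,1-\beta]$, and let $\theta=\alpha\beta>0$. Then, with absolute implied constants,*
$$\Pr(\rho\ge t)=O\big(\theta^{-4}e^{-\theta t/12}\big),$$
*and the expected number of false edges is $O(\theta^{-2}\log^2(1/\theta))$.*

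For example, take any DAG and flip the presence of each forward edge independently with probability $\varepsilon\le1/2$. Then RSL$_D$ outputs $O(\varepsilon^{-4}\log^2(1/\varepsilon))$ false edges on the resulting DAG in expectation, whatever the value of $n$.

## 5 Learning random BNs

Now let each edge $i\to j$, $i<j$, be present independently with probability $p$, and put $q=1-p$. Let $\lambda$ be uniformly random and independent of $\mathcal G$. Denote by $f_m(n,p)$ the probability that RSL$_m$ fails.

**Theorem 3.** *Fix $m\ge2$ and let $\gamma=\binom{m+1}{2}-2$. For all $n\ge m+2$ and $0<p<1$,*
$$f_m(n,p)=\Theta\Big(p^{\gamma}\,\min\{1,np\}^{m+2}\,\min\{1,n^2q\}\Big),$$
*with constants depending only on $m$. The upper bound also holds for each fixed $\lambda$.*

Thus, as $n\to\infty$, recovery is exact with high probability if and only if $p\to0$ or the graph is complete with high probability.

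The lower bound rests on a symmetry that the algorithm cannot break.

**Lemma 3.** *Condition on $\mathcal G_s$. Let $\mathbf D$ be a connected component of $\mathcal G_s$ whose last $m-1$ vertices are each adjacent to all other vertices of $\mathbf D$. Then the first vertex of $\mathbf D$ deleted by the ideal run is uniform on $\mathbf D$.*

For the upper bound, Theorem 2 and a union bound lose a factor $\log^{m+2}(1/p)$. Removing it is short when $m\ge3$. It is harder for RSL$_D$, which also deletes sources with a single child and can thereby expose diamonds deeper in the graph. Appendix B shows that selecting the smallest boundary first makes this rare.

## 6 Discussion

**Complexity analysis:** On a successful run a sink always passes. So, when vertices are examined in order of key, each examined boundary has size at most the maximum in-degree $\Delta_{in}$. If a vertex is rechecked only after its boundary shrinks, the bound of $O(n^2+n\Delta_{in}^{m+1})$ tests of Mokhtarian et al. (2022) therefore still applies. For instance, at $p=1/\log n$ the clique number is unbounded, but $m=2$ suffices with high probability.

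**Number of errors:** For each $\delta>0$ there is a $K$ such that, for all $n$ and all $p\le1/2$, RSL$_D$ outputs at most $K$ false edges with probability at least $1-\delta$. This follows from Theorem 3 when $p$ is below a small multiple of $\delta$, and from Theorem 2 and Markov's inequality otherwise.

**Limitations:** The results assume exact CI tests, and the constants are not optimized.

## 7 Conclusion

We determined how often RSL fails on random BNs when its side information is false. The appearance of forbidden subgraphs does not mark the onset of failure. The parameter $m$ controls the rate at which the failure probability vanishes, while the range of densities with exact recovery is the same for every fixed $m$.

# Appendix

Appendix A contains all proofs except the main case of the upper bound for RSL$_D$, which is in Appendix B.

## A Technical proofs

### A.1 Proofs of Section 3

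Write $\mathbf K_i=\mathbf K(X)\setminus\{W_1,\dots,W_{i-1}\}$. We first record an observation.

**(†)** *Let $i\le k+1$ and suppose $Fa(W_j)=\mathbf K_j$ for all $j<i$. If $Y\in\mathbf K_i$ lies in no $Fa(W_j)$ with $j\ge i$, then $X\perp Y\mid\mathbf K_i\setminus\{X,Y\}$.*

Indeed, all of $\mathbf K_i$ are parents of $W_1,\dots,W_{i-1}$, so the ancestral closure of $\mathbf K_i$ avoids these vertices. Within this closure, the boundary of $X$ is $\bigcup_{j\ge i}Fa(W_j)\setminus\{X\}$, a subset of $\mathbf K_i\setminus\{X,Y\}$. Decomposition and weak union give the claim.

**Proof of Lemma 1.** *If part:* Given $\mathbf S$, let $i$ be least with $W_i\notin\mathbf S$. Then $i\le\min\{m-1,k+1\}$, so $W_i\in\mathbf K(X)\setminus\mathbf S\subseteq Fa(W_i)$. Each tested pair is adjacent or has the common child $W_i$ in its conditioning set.

*Only if part:* Induct on $i$, using $\mathbf S=\{W_1,\dots,W_{i-1}\}$. Clearly $Fa(W_i)\subseteq\mathbf K_i$. Since $X$ passes, (†) puts every vertex of $\mathbf K_i$ in some $Fa(W_j)$ with $j\ge i$. Hence $W_i$ is the last vertex of $\mathbf K_i$. By the local Markov property, any $Y\in\mathbf K_i\setminus Fa(W_i)$ would be independent of $W_i$ given the rest of $\mathbf K_i$. So there is no such $Y$. ∎

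**Proof of Lemma 2.** *Safe case:* We check (F1). For $i<m$, the child $W_i$ is adjacent to all other vertices of $\mathbf K(X)$, which gives both conditions.

For $i\ge m$, the first condition holds because (i) does not occur. For the second, let $Y\in Ch(X)\cap Pa(W_i)$ and $Z\in Pa(Y)\setminus\{X\}$. The index of $Y$ exceeds $i$, so $Z$ is adjacent to $X$ because (ii) does not occur. Then $Z$ is adjacent to $W_i$ and precedes it. Thus $X$ is removable.

Suppose $X$ has a co-parent $Y$. Then $k\ge m-1$, since otherwise (1) at $i=k+1$ rules out co-parents. Since (ii) does not occur, (†) applies with $i=m$. So step 2 separates $X$ from $Y$ using $\mathbf S=\{W_1,\dots,W_{m-1}\}$. Now apply (F2).

*Unsafe case:* The vertices $X,C,Z$ induce a path. Each of $W_1,\dots,W_{m-1}$ is adjacent to all other vertices of $\mathbf K(X)$, so none equals $Z$, and (1) gives the $m$-diamond.

In case (i), $Z$ and $C$ share the child $W_1$, so they lie in each other's boundaries. The path $Z-X\to C$ is open given any set that omits $X$. Hence they are never separated, and (F3) joins them.

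In case (ii), $X$ and $Z$ have the $m$ common children $W_1,\dots,W_{m-1},C$. Every conditioning set tried for this pair in step 2 contains one of them, so $X$ is joined to $Z$. ∎

**Proof of Theorem 1.** The "if" part follows from Lemma 2. Conversely, in an $m$-diamond all vertices satisfy (1) and have boundaries of equal size. If the path is a collider, its endpoints are unsafe by (ii). Otherwise its middle vertex is unsafe by (i). Let $\lambda$ list an unsafe vertex first. ∎

**Proof of Proposition 1.** Write $n=2k+3$. Take two disjoint complete DAGs on $k$ vertices, with sources $B$ and $C$, and a common child $W'$ of all $2k$ vertices. Add vertices $A,W$ with edges $A\to B,C,W$ and $B,C\to W$. Only $Pa(W)$ contains an induced three-vertex path, so there is exactly one diamond.

The vertices $A$ and $W$ pass and have the smallest boundaries. With probability $1/2$, $A$ is deleted first, and $W$ follows. From then until $W'$ is deleted, every test involves or conditions on $W'$ and reports dependence. So the stored boundaries stay complete, and vertices are deleted in the order $\lambda$.

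Let $E$ and $F$ be non-sources of the cliques of $B$ and $C$, respectively. Independently, with probability $1/10$, both $B$ and $C$ precede $E,F,W'$ in $\lambda$. Then $E\leftarrow B\leftarrow A\to C\to F$ is open in all later tests, and (F3) joins $E$ and $F$. The expectation is thus at least $(k-1)^2/20$. ∎

### A.2 Proofs of Section 4

**Proof of Theorem 2.** Deleting sinks keeps the state ancestral. By (1), a passing non-sink $x$ has $\mathbf K(x)=Fa(W_1)$. So only sinks pass in an ancestral state not contained in $[\rho]$. Sinks are safe, which proves the first part.

If $\rho=v>0$, there are $x<w\le v$ such that

- $Pa(x)\subseteq Pa(w)$, and
- every child of $x$ that is an ancestor of $v$ lies in $Fa(w)$.

Fix $x,w,v$ and put $h=\lfloor(v-1)/3\rfloor$.

*Case $x>h$.* Each $y\le h$ is independently a parent of $x$ but not of $w$ with probability at least $\theta$. So the first condition has probability at most $e^{-\theta h}$.

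*Case $x\le h$.* Let $\mathbf Z$ be the set of ancestors of $v$ in $\{v-h,\dots,v-1\}$, and let $\ell=\lceil1/\alpha\rceil$. Reveal $\mathbf Z$ by scanning downward from $v$. When $j$ vertices have been found, counting $v$, the next $t$ all fail with probability at most $e^{-\alpha jt}$.

The waiting times are therefore dominated by $1+E_j/(\alpha j)$, with independent standard exponentials $E_j$. The sum $\sum_{j\le\ell}E_j/j$ has the law of the maximum of $\ell$ such exponentials. Hence
$$\Pr(|\mathbf Z|<\ell)\le\ell e^{-\alpha(h-\ell)}=O(\alpha^{-1}e^{-\alpha v/3}).\tag{2}$$

Condition on $\mathbf Z$ with $|\mathbf Z|\ge\ell$. For $y\in(h,2h]\setminus\{w\}$, consider the event that $x\to y$, that $y\notin Pa(w)$, and that $y$ has a child in $(\mathbf Z\cup\{v\})\setminus\{w\}$. These events use disjoint sets of unrevealed pairs. Each has probability at least $\theta(1-e^{-1})\ge\theta/2$, and each violates the second condition.

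In both cases the probability is $O(\theta^{-1}e^{-\theta v/6})$. Summing over $x$, $w$ and $v\ge t$ gives the tail bound. There are at most $\rho^2$ false edges, and integrating the tail bounds their expectation. ∎

### A.3 Proofs of Section 5

**Proof of Lemma 3.** Given a permutation $\sigma$ of $\mathbf D$, give $\sigma(x)$ the rank in $\lambda$ and the children outside $\mathbf D$ that $x$ had. These children all exceed $s$, so the conditional distribution is preserved. Extend $\sigma$ by the identity outside $\mathbf D$.

We claim that in any state containing $\mathbf D$, the vertex $\sigma(x)$ has the key and passing status that $x$ had. If $x\notin\mathbf D$, then $x$ has no child in $\mathbf D$, and all sets in (1) are simply mapped by $\sigma$.

Let $x\in\mathbf D$, and let $W_1,\dots,W_a$ be its children outside $\mathbf D$. Then $\mathbf K(x)=\mathbf D\cup\bigcup_{i\le a}Fa(W_i)$. So the key and the conditions in (1) with $i\le a$ carry over. Further conditions exist exactly when $a<m-1$. They concern the last vertices of $\mathbf D$, and together they say that $\mathbf K(x)\setminus\{W_1,\dots,W_a\}=\mathbf D$. This also carries over.

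The first vertex deleted from $\mathbf D$ is therefore mapped by $\sigma$, so its distribution is uniform. ∎

**Proof of Theorem 3.** An $m$-diamond has $\eta=\gamma+m+2$ edges. A set of $m+2$ vertices can induce one in three ways, according to which pair among its first three vertices is missing.

*Lower bound, $p\le1/2$.* Let $s=\min\{n,m+2+\lfloor1/p\rfloor\}$ and
$$\mu=3\binom{s}{m+2}p^\eta=\Theta\big(p^\gamma\min\{1,np\}^{m+2}\big).$$
Let $N$ count the components of $\mathcal G_s$ that are $m$-diamonds and whose first deleted vertex is unsafe.

A given $(m+2)$-subset of $[s]$ is an $m$-diamond component with probability $3p^\eta q^{1+(m+2)(s-m-2)}=\Omega(p^\eta)$. The unsafe vertex from the proof of Theorem 1 is also unsafe whenever it passes in a larger state, since additional children only increase the index of $C$. Lemma 3 thus gives $\mathbb EN=\Omega(\mu)$.

Distinct components are disjoint, so $\mathbb EN^2\le\mu+\mu^2=O(\mu)$. Hence $\Pr(N>0)\ge(\mathbb EN)^2/\mathbb EN^2=\Omega(\mu)$.

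*Lower bound, $p>1/2$.* Let $s=\min\{n,m+2+\lfloor q^{-1/2}\rfloor\}$. For $i<j\le s-m+1$, the pair $\{i,j\}$ is the only missing edge of $\mathcal G_s$ with probability $qp^{\binom s2-1}=\Omega(q)$. These events are disjoint.

On such an event, any $x<j$ with $x\ne i$ is unsafe if it is deleted first from $[s]$: take $C=j$ and $Z=i$. By Lemma 3,
$$f_m(n,p)=\Omega\Big(q\sum_{j=3}^{s-m+1}\frac{(j-1)(j-2)}s\Big)=\Omega(s^2q)=\Omega(\min\{1,n^2q\}).$$

*Upper bound, easy ranges.* Failure requires a missing edge, so $f_m\le\min\{1,n^2q\}$. This suffices when $p$ exceeds any fixed constant. Failure also requires an $m$-diamond, so $f_m\le3\binom n{m+2}p^\eta$. This suffices for small $p$ with $np\le4$. It remains to prove $f_m=O(p^\gamma)$ when $p$ is sufficiently small and $np>4$.

*Upper bound, $m\ge3$.* By Theorem 2, choose $T=O(p^{-1}\log(1/p))$ with $\Pr(\rho>T)\le p^\gamma$. The probability that $\mathcal G_T$ contains an $m$-diamond and a further vertex adjacent to two of its vertices is $O(T^{m+3}p^{\eta+2})=O(p^\gamma)$. Assume that neither event occurs.

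Suppose the algorithm fails. Let $\mathbf D$ be the $m$-diamond of the first unsafe step, and let $w$ be its last vertex. Consider any parent $x$ of $w$ deleted at or before that step. At its deletion $x$ is a non-sink, so the state lies in $[T]$, and $\mathbf K(x)\supseteq Fa(w)\supseteq\mathbf D$.

Since $m\ge3$, condition (1) holds for $i=1,2$. So two vertices of $\mathbf K(x)$ are adjacent to all the others. If $\mathbf K(x)\neq\mathbf D$, some vertex outside $\mathbf D$ would have two neighbors in $\mathbf D$. Hence $\mathbf K(x)=\mathbf D$.

In particular $x\in\mathbf D$, so no parent of $w$ outside $\mathbf D$ was deleted earlier. Taking $x$ to be the unsafe vertex shows that none remains either. Thus $Fa_{\mathcal G}(w)=\mathbf D$. The probability that such an $m$-diamond exists is at most
$$\sum_{w\ge m+2}3\binom{w-1}{m+1}p^\eta q^{w-m-2}=3p^{\eta-m-2}=3p^\gamma.$$
The case $m=2$ is Proposition 2 below. ∎

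## B The upper bound for RSL$_D$

**Proposition 2.** *For sufficiently small $p$, any $n>4/p$ and any fixed $\lambda$, the ideal run with $m=2$ takes an unsafe step with probability $O(p)$.*

We switch each failing graph to many graphs in which the offending diamond is absent and the run is essentially unchanged. We then count the switches in both directions.

Let $T=\lceil c_1p^{-1}\log(1/p)\rceil$ and $L=c_2\log(1/p)\ge pT$, where first $c_1$ and then $c_2$ are large constants. A *proper ancestor* of a set is a vertex with a directed path of positive length to some member. We need one estimate for the backward count.

**Lemma 4.** *For $r\ge1/p$, let $\Phi_r(\mathcal G)$ be the maximum of $\sum_{w\in\mathbf S}|Pa(w)|^3$ over sets $\mathbf S\subseteq[T]$ with at most $r$ proper ancestors. Then $\mathbb E\Phi_r=O(p^3r^4)$.*

*Proof.* For each power of two $t\ge48^{10}$, put $\mathbf J_t=(t/p,2t/p]\cap[T]$ and $s=\lceil t^{-9}/p\rceil$. If $\mathbf J_t$ is nonempty, then $t\le L$, so $p^{-1/2}\le s\le1/p$.

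Fix $\mathbf S_0\subseteq\mathbf J_t$ of size $s$. Take eleven disjoint intervals in $[t/p]$, each of length at least $t/(12p)$, numbered from last to first. Let $\mathbf S_i$ be the set of parents of $\mathbf S_{i-1}$ in the $i$th interval.

Given the earlier sets, $|\mathbf S_i|$ is binomial with mean at least $\frac t{24}\min\{1/p,|\mathbf S_{i-1}|\}$. By the Chernoff bound, except with probability $11e^{-ts/192}$,
$$|\mathbf S_i|\ge\tfrac t{48}\min\{1/p,|\mathbf S_{i-1}|\}\qquad(1\le i\le11).$$
Then $|\mathbf S_{10}|\ge1/p$ and $|\mathbf S_{11}|\ge t/(48p)$.

There are at most $(2et^{10})^s$ choices of $\mathbf S_0$. So, except with probability $O(Le^{-1/\sqrt p})$, every $s$-subset of every $\mathbf J_t$ has at least $t/(48p)$ proper ancestors. The exceptional event contributes $O(1)$ to the expectation, because $\Phi_r\le T^4$.

Let $t_1=O(pr)$ be the least power of two exceeding $\max\{48^{10},48pr\}$. Outside the exceptional event, every admissible $\mathbf S$ has $|\mathbf S\cap\mathbf J_t|\le t^{-9}/p$ for $t\ge t_1$. By Cauchy–Schwarz,
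$$\Phi_r\le\sum_{w\le t_1/p}|Pa(w)|^3+\sum_{t=t_1,2t_1,4t_1,\dots}\Big(\frac{t^{-9}}p\sum_{w\le2t/p}|Pa(w)|^6\Big)^{1/2}.$$
Binomial moments give $\mathbb E\sum_{w\le t/p}|Pa(w)|^a=O(t^{a+1}/p)$ for fixed $a$ and $t\ge1$. By Jensen's inequality, the right side has expectation $O(t_1^4/p+\sum_t1/(tp))=O(p^3r^4)$. ∎

**Proof of Proposition 2.** In a given state, call $x$ a *leaf of $z$* if $x\to z$ is the only edge at $x$. Condition (1) implies:

**(‡)** *A passing non-sink is either a leaf, or each of its edges lies in a triangle.*

**Step 1: Discarding rare graphs.** Call a graph *tame* if the following hold.

- (a) $\rho\le T$, and every $v>T$ has at least $1/p$ proper ancestors larger than $2v/3$.
- (b) $\mathcal G_{2T}$ has maximum degree at most $L$, and at most $L^6$ vertices lie in triangles of $\mathcal G_T$.
- (c) There are at most $2/p$ sinks, and at most $3/p$ vertices of in-degree at most one.

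A graph is tame except with probability $p^{100}$. For (a), use Theorem 2 and (2). The degree bound and (c) are Chernoff bounds; the counts in (c) are sums of independent indicators with means at most $1/p$ and $2/p$. Finally, $a=\lceil L^4\rceil$ disjoint triangles exist in $\mathcal G_T$ with probability at most $L^{3a}/a!$. Otherwise at most $3a$ vertices meet all triangles, and at most $3a(L+1)\le L^6$ vertices lie in one.

Changing one pair changes the probability of a graph by a factor of at most $1/p$. So, except with probability $p^{100}(T^2/p)^{17}=O(p)$:

- (d) Every graph obtained from $\mathcal G$ by changing at most 17 pairs inside $[T]$ is tame.

If a tame graph fails, its first unsafe step gives a diamond $\mathbf D\subseteq[T]$. We may also assume:

- (e) This diamond is the only subgraph of the skeleton of $\mathcal G_T$, induced or not, with four vertices and five edges. No triangle of $\mathcal G_T$ meets both $\mathbf D$ and its complement.

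Indeed, a violation gives a subgraph with $a\le8$ vertices and at least $a+2$ edges, which has probability $O(p^2L^8)=O(p)$. Let $\mathcal B$ be the set of failing graphs that satisfy (d) and (e).

**Step 2: Choosing a scale.** Fix $\mathcal G\in\mathcal B$. Let $X$ and $\mathbf U_1$ be the vertex and state of the first unsafe step. Write $\mathbf D=\mathbf A\cup\{w\}$, where $\mathbf A\ni X$ is the path and $w=W_1$. Let $\nu(\mathbf U)$ count the non-sinks of $\mathcal G[\mathbf U]$, and let $\mathbf U_0\supseteq\mathbf U_1$ be the first state contained in $[T]$.

We have $\nu(\mathbf U_0)\ge1/(2p)$. If $n\le T$, this follows from (c) and $n>4/p$. Otherwise $\mathbf U_0$ arises by deleting a sink $v>T$ from an ancestral state. By (a), $v\le2T$, and $v$ has at least $1/p$ proper ancestors, all in $\mathbf U_0$. At most $L$ of them are its parents, and the others have a child in $\mathbf U_0$.

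Let $\mathbf U^*$ be the last state from $\mathbf U_0$ to $\mathbf U_1$ with $\nu\ge1/(2p)$. Put $\mathcal G$ in the class $\mathcal B_j$, $j\ge0$, if
$$2^{j-1}\le p\,\nu(\mathbf U^*)<2^j.$$
A deletion lowers $\nu$ by at most $L+1$. Hence $\mathbf U^*=\mathbf U_1$ whenever $j\ge1$.

**Step 3: The switch.** Let $N^*_{\mathbf U}(z)$ be the set of neighbors of $z$ in state $\mathbf U$ that are not leaves of $z$. Call $z\in\mathbf A$ *bare* if $N^*_{\mathbf U^*}(z)\subseteq\mathbf D$. If $j\ge1$, then $X$ is bare: a neighbor outside $\mathbf D$ would form a triangle with $X$ and $w$, contrary to (e).

Form $\mathcal G'$ by deleting the two edges inside $\mathbf A$ and joining each bare vertex to five *anchors* of its own. New edges follow the vertex order. The anchors must be non-sinks of $\mathcal G[\mathbf U^*]$, lie in no triangle of $\mathcal G_T$, and be at distance at least three in the skeleton of $\mathcal G_T$ from $\mathbf D$ and from each other.

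By (b), the last two restrictions exclude $O(L^6)$ vertices. So each anchor has at least $2^{j-2}/p$ choices. With $b\le3$ bare vertices, we obtain at least $(2^{j-2}/p)^{5b}/120^b$ distinct graphs, each of probability $(p/q)^{5b-2}\Pr(\mathcal G)$. Since $b\ge1$ when $j\ge1$,
$$\sum_{\mathcal G'\text{ obtained from }\mathcal G}\Pr(\mathcal G')=\Omega\big(2^{5j}p^{-2}\Pr(\mathcal G)\big).\tag{3}$$

Let $\mathbf Q$ consist of $\mathbf A$ and the anchors, so $|\mathbf Q|\le18$. The two graphs differ only inside $\mathbf Q$, and $\mathcal G'$ is tame by (d). The switch creates no triangle in $[T]$. By (e), $\mathcal G'_T$ has no diamond and no triangle meeting $\mathbf Q$. In particular, every step of the run on $\mathcal G'$ is safe.

**Step 4: Comparing the runs.** The runs coincide until they reach $\mathbf U_0$. Before then only sinks pass, the vertices of $\mathbf Q$ are non-sinks in both graphs, and all other vertices have the same parents and children in both.

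In a state $\mathbf U$ with $\mathbf Q\subseteq\mathbf U\subseteq[T]$, call $x\notin\mathbf Q$ *idle* if it is a leaf of a vertex in $\mathbf Q$. Let $\widehat{\mathbf U}$ be $\mathbf U$ without its idle vertices. These notions agree in the two graphs.

*Claim 1. For $x\in\widehat{\mathbf U}\setminus\mathbf Q$, whether $x$ passes, and its key if it does, depend only on $\widehat{\mathbf U}$ and agree in both graphs.*

If $x$ has a child in $\mathbf Q$, that edge lies in no triangle of $\mathcal G_T$ or $\mathcal G'_T$. As $x$ is not idle, it does not pass, by (‡). Otherwise the families of $x$ and its children agree in both graphs and contain no idle vertex. This proves the claim.

*Claim 2. In $\mathcal G'$, no vertex of $\mathbf Q$ passes in a state $\mathbf U$ with $\widehat{\mathbf U^*}\subseteq\mathbf U\subseteq[T]$.*

By (‡), it suffices to find a child and a second neighbor in $\widehat{\mathbf U^*}$. An anchor has an original child and its new neighbor. A bare vertex has $w$ and an anchor. Any other $z\in\mathbf A$ has $w$ and a vertex of $N^*_{\mathbf U^*}(z)\setminus\mathbf D$. This proves the claim.

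Deleting an idle vertex leaves $\widehat{\mathbf U}$ unchanged. After deleting any other $x\notin\mathbf Q$, the new reduced set is determined by $\widehat{\mathbf U}$ and $x$. The run on $\mathcal G$ deletes nothing from $\mathbf Q$ before reaching $\mathbf U^*$. By the two claims, both runs go through the same sequence of reduced sets up to that point. Hence the run on $\mathcal G'$ reaches a state $\mathbf U'$ with $\widehat{\mathbf U'}=\widehat{\mathbf U^*}$.

**Step 5: $\mathbf U'$ has few ancestors in $\mathcal G'$.** There are at most $18L$ idle vertices, so $\mathcal G'[\mathbf U']$ has at most $2^j/p+18L$ non-sinks.

By (F1), the parents of a removable vertex are parents of all its children. Safe steps therefore preserve reachability among the remaining vertices. So every proper ancestor of $\mathbf U'$ is a non-sink of $\mathcal G'[\mathbf U']$ or was deleted as a non-sink.

By (‡), a vertex deleted as a non-sink is one of at most $L^6$ triangle vertices or belongs to the set $\mathbf R$ of vertices deleted as leaves. Every parent of $v\in\mathbf R$ was deleted before $v$, as a non-sink. A parent in $\mathbf R$ then had $v$ as its only neighbor, so it is counted for only one $v$. A triangle vertex is counted at most $L$ times. Using (c),
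$$2(|\mathbf R|-3/p)\le\sum_{v\in\mathbf R}|Pa_{\mathcal G'}(v)|\le|\mathbf R|+L^7.$$
Thus at most $7/p$ vertices are deleted as non-sinks, and $\mathbf U'$ has at most $r=2^{j+4}/p$ proper ancestors.

**Step 6: Counting backward.** Fix $j$ and $\mathcal G'$. We count the graphs in $\mathcal B_j$ that switch to $\mathcal G'$.

Let $\mathbf S$ be the first state of the run on $\mathcal G'$ that lies in $[T]$ and has at most $r$ proper ancestors. Then $w\in\mathbf U'\subseteq\mathbf S$ and $\mathbf A\subseteq Pa(w)$. So there are at most $\Phi_r(\mathcal G')$ choices for $(w,\mathbf A)$. There are three choices for the deleted edges and eight for the set of bare vertices.

These choices determine the anchors. For a bare $z$, the set $N^*_{\mathbf U'}(z)$ in $\mathcal G'$ consists exactly of $w$ and its five anchors. The sets $N^*_{\mathbf U}(z)$ only shrink along the run, so only one distinct set among them has six elements.

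Hence at most $24\,\Phi_r(\mathcal G')$ graphs of $\mathcal B_j$ switch to $\mathcal G'$. Summing (3) over $\mathcal B_j$ and applying Lemma 4,
$$2^{5j}p^{-2}\Pr(\mathcal B_j)=O(\mathbb E\Phi_r)=O(2^{4j}/p).$$
So $\Pr(\mathcal B_j)=O(2^{-j}p)$. Summing over $j\ge0$ and adding the events discarded in Step 1 completes the proof. ∎
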